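# Carleman weighted directional sparsity and exact recovery of parabolic point sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of fixed point sources with unknown intensities in $L^2(0,T)$ from an interior observation of a convection–diffusion equation. The domain and coefficients are smooth, the diffusion is independent of time, and the convection is of Gevrey order less than $3/2$ in time. We first show that directional sparsity fails to recover a generic single source in the unobserved interior of the control set, and that no continuous weight of finite order in time repairs this. We then construct convex costs $R_s$ from a Carleman weight and a scale of Gevrey norms. For large $s$, minimizing $R_s$ recovers exactly every finite configuration with separation at least $C(\ln s/s)^{1/2}$, whatever the number of sources, their intensities, and the unknown initial state. For noisy data the error in a weak norm is linear in the noise level. The exponent $1/2$ is optimal for $R_s$ when the control set has an unobserved interior.

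**Key words.** inverse source problem, directional sparsity, exact recovery, Carleman estimate, vector measures

**AMS subject classifications.** 35R30, 35K20, 49K20, 49N45

## 1. Introduction

We want to recover a source

$$u^\dagger=\sum_{i=1}^N f_i\,\delta_{x_i},\tag{1.1}$$

with unknown number $N$, positions $x_i\in\Omega_c$, and intensities $f_i\in L^2(I)$, which drives the equation

$$\partial_ty-\nabla\cdot a\nabla y+\nabla\cdot(by)=u\ \text{ in }I\times\Omega,\qquad y|_{I\times\partial\Omega}=0,\qquad y(0)=y_0 .\tag{1.2}$$

Here $I=(0,T)$, and $y$ is observed only on $I\times\Omega_o$. Kunisch, Pieper, and Vexler [13] proposed to replace the nonconvex search for the positions by the convex problem

$$\min_{u\in\mathcal M(\Omega_c,L^2(I))}\ \tfrac12\|y-y_d\|^2_{L^2(I\times\Omega_o)}+\alpha\|u\|_{\mathcal M(\Omega_c,L^2(I))}.\tag{1.3}$$

They reconstructed numerically two sources known to lie on a given line, and left the reconstruction error open [13, section 5.2]. If no such line is known, the observation operator has an infinite-dimensional kernel. The question is whether a convex problem of this kind can still find the sources.

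For (1.3) the answer is negative. We obtain a positive answer for the cost

$$R_s(u)=\int_{\Omega_c}\Big(\sum_{n=0}^\infty e^{2(s+n)\varphi(x)}\,\|u'(x)\|_{n,*}^2\Big)^{1/2}\mathrm d|u|(x).\tag{1.4}$$

Here $\mathrm du=u'\,\mathrm d|u|$ is the polar decomposition, $\varphi<0$ is a Carleman weight, and $\|\cdot\|_{n,*}$ are dual Gevrey norms in time. The parameter $s$ is chosen from a lower bound for the separation. No other knowledge of the sources enters.

Convergence rates for regularization in spaces of measures rest on a source condition, that is, on the existence of a dual certificate [2, 6]. For Fourier data such certificates exist under a separation condition [3]. The work closest to ours concerns weighted costs for stationary equations. Pieper, Tang, Trautmann, and Walter [18] use frequency dependent weights for the Helmholtz equation and prove exact recovery of one source. Elvetun and Nielsen [8, 9] observe that unweighted costs draw sources to the boundary. In a finite-dimensional setting, they recover one interior source with a weighted cost, possibly together with sources on the boundary. Several sources are treated in [10] under assumptions on the weighted forward matrix.

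For parabolic equations, identifiability of point sources is studied in [1, 7], and stability estimates that compare two configurations of point sources are proved in [19, 21]. Algorithms based on total variation costs are developed in [4, 16]. We know of no earlier exact recovery theorem for a convex method with several interior parabolic sources of unknown time-dependent intensity.

We prove three groups of results under the assumptions of section 2.1.

1. *Obstructions.* If $b$ is independent of time, solutions of (1.3) vanish in the unobserved interior of $\Omega_c$ (Proposition 2.1). A continuous weight that loses only finitely many time derivatives recovers a single source there for at most a meager set of intensities (Theorem 2.3). In particular, the scalar weights used for elliptic problems cannot work.
2. *Recovery.* For large $s$, the cost $R_s$ recovers every source (1.1) with separation at least $(C_0\ln s/s)^{1/2}$ (Theorem 4.1 and Corollary 4.2). The observation set may be an arbitrarily small ball outside $\Omega_c$. The intensities may change sign and need not switch off, and $y_0$ may be unknown. For bounded sources and initial states, noise of size $\delta$ causes an error $\mathcal O(e^{Cs}\delta)$ in a weak norm, uniformly in $N$ (Theorem 4.3).
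3. *Optimality.* If $\Omega_c$ has an unobserved interior, $R_s$ fails for some sources with separation $s^{-1/2-\varepsilon}$ (Theorem 5.1). For the planar heat equation, the error constant is then optimal among all reconstruction methods, up to a logarithm in the exponent (Proposition 5.2).

The main step is the construction of a certificate, and several of its ingredients are classical. Localized complex WKB solutions go back to Hörmander [12]; see also [5]. Correcting a local peak by a weighted $L^2$ estimate is the method of peak sections [20], and the global estimate we use is of Fursikov–Imanuvilov type [11, 15]. Controlling a derivative on a scale of spaces is due to Ovsyannikov [17]. The new element is to couple the level $n$ in this scale to the Carleman parameter $s+n$. The time derivative then becomes a lower order term, and peaks can be built whose *norm in time* has a strict maximum, uniformly over all time profiles.

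Section 2 contains the setting, the obstructions, and the definition of $R_s$. The certificates are constructed in section 3. Section 4 gives the error analysis and section 5 the lower bounds. We do not treat moving sources, boundary observation, or discretization.

## 2. Analysis of the cost functional

### 2.1. The state equation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and connected with $C^\infty$ boundary. Let $\Omega_c\subset\Omega$ be compact and $\Omega_o\subset\Omega$ open, with $\Omega_o\setminus\Omega_c\ne\emptyset$. The matrix $a\in C^\infty(\bar\Omega,\mathbb R^{d\times d})$ is symmetric and positive definite. The field $b\in C^\infty(\bar I\times\bar\Omega,\mathbb R^d)$ satisfies, for some $\sigma_0\in[1,3/2)$,

$$|\partial_t^j\partial_x^\beta b|\le C_\beta^{\,j+1}(j!)^{\sigma_0}\qquad\text{for all }j,\beta .\tag{2.1}$$

This includes time-independent and time-analytic fields. We write

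$$A=-\nabla\cdot a\nabla,\qquad L=\partial_t+A+\nabla\cdot(b\,\cdot),\qquad L^*=-\partial_t+A-b\cdot\nabla .$$

As in [13, section 2.1], $\mathcal M=\mathcal M(\Omega_c,L^2(I))$ is the dual of $C(\Omega_c,L^2(I))$, with pairing $\langle u,p\rangle=\int(u'(x),p(x))_{L^2(I)}\,\mathrm d|u|$. By parabolic regularity [14], $L^*$ is an isomorphism from

$$X=\{p\in L^2(I,H^2\cap H^1_0(\Omega))\cap H^1(I,L^2(\Omega)) : p(T)=0\}$$

onto $L^2(I\times\Omega)$. Moreover, $X$ embeds into $C(\Omega_c,L^2(I))$. Hence for $(u,y_0)\in\mathcal M\times L^2(\Omega)$ there is a unique state $y\in L^2(I\times\Omega)$ with

$$(y,L^*p)=\langle u,p\rangle+(y_0,p(0))\qquad\text{for all }p\in X.\tag{2.2}$$

The observation $K(u,y_0)=y|_{I\times\Omega_o}$ is linear and weak-$*$ to weak continuous. Its norm is always taken in $L^2(I\times\Omega_o)$.

An *interior ball* is an open ball $V$ with $\bar V\subset\Omega_c\setminus\bar\Omega_o$. Its existence is needed only for the negative results. We use the following form of interior regularity. If $p\in L^2(I\times V)$ and $(p,Lv)=0$ for all $v\in C_c^\infty((0,T]\times V)$, then

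$$p\in C^\infty(\bar I\times V),\qquad L^*p=0,\qquad p(T)=0 .\tag{2.3}$$

Indeed, the extension of $p$ by zero to $t>T$ solves the backward equation with a smoothly extended $b$. Local estimates for that equation use only later times, so they hold up to $t=0$. The same applies to the forward equation with zero initial value.

### 2.2. The unweighted problem

**Proposition 2.1.** *Let $b$ be independent of time and let $V$ be an interior ball. For all $y_0$, $y_d$, and $\alpha>0$, every solution $\bar u$ of (1.3) satisfies $|\bar u|(V)=0$.*

*Proof.* Let $p\in X$ solve $L^*p=\chi_{\Omega_o}(K(\bar u,y_0)-y_d)$ and set $P(x)=\|p(x)\|_{L^2(I)}^2$. The subgradient condition gives $P\le\alpha^2$ on $\Omega_c$, with equality on $\operatorname{supp}\bar u$; see [13, Theorems 2.11 and 2.12]. In $V$ we have (2.3), and therefore

$$-AP+b\cdot\nabla P=2\int_I(\nabla p\cdot a\nabla p-p\,\partial_tp)\,\mathrm dt=2\int_I\nabla p\cdot a\nabla p\,\mathrm dt+p(0,\cdot)^2\ge0 .$$

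If $P=\alpha^2$ at a point of $V$, then $P\equiv\alpha^2$ in $V$ by the strong maximum principle. The identity then gives $\nabla p=0$. Thus $\partial_tp=0$ and $p=p(T)=0$ in $V$, a contradiction. ∎

### 2.3. Weights of finite order

Let $H$ be a separable Hilbert space and let $W\colon\Omega_c\to\mathcal L(L^2(I),H)$ be norm continuous. Put

$$R_W(u)=\int_{\Omega_c}\|W(x)u'(x)\|_H\,\mathrm d|u|(x).$$

We call $u^\dagger$ *recoverable* by $R_W$ if $R_W(u^\dagger)\le R_W(u)$ whenever $K(u,0)=K(u^\dagger,0)$. This is a weak requirement, since the initial state is known and uniqueness is not asked for.

**Lemma 2.2.** *Let a source (1.1), with all $x_i$ in an interior ball $V$, be recoverable by $R_W$. Then there is $q\in L^\infty(V,H)$ with $\|q\|_H\le1$ such that $p=W^*q$ satisfies (2.3) and*

$$(f,p(x))_{L^2(I)}\le\|W(x)f\|_H\qquad\text{for all }x\in V,\ f\in L^2(I),\tag{2.4}$$

*with equality for $(x,f)=(x_i,f_i)$.*

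*Proof.* Let $y$ be the state of $(u^\dagger,0)$. Take $\chi\in C_c^\infty(V)$ equal to one near all $x_i$. Then $(1-\chi)y$ is the state of the smooth source $\tilde u=-[L,\chi]y$, which is supported in $V$. For each $v\in C_c^\infty((0,T]\times V)$, the source $\tilde u+Lv$ has the same observation as $u^\dagger$.

Thus the distance in $L^1(V,H)$ from $W\tilde u$ to the subspace of all $WLv$ is at least $R_W(u^\dagger)$. The Hahn–Banach theorem yields $q$ with $\|q\|_H\le1$ such that $p=W^*q$ annihilates all $Lv$ and $\langle\tilde u,p\rangle\ge R_W(u^\dagger)$. This gives (2.3). Inequality (2.4) holds for almost all $x$, and hence for all $x$ by continuity.

Take $\tilde\chi\in C_c^\infty(V)$ equal to one near $\operatorname{supp}\chi$. By (2.2),

$$\langle u^\dagger-\tilde u,\tilde\chi p\rangle=(\chi y,L^*(\tilde\chi p))=0 .$$

So $\sum_i(f_i,p(x_i))\ge\sum_i\|W(x_i)f_i\|_H$, which forces equality in each term. ∎

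**Theorem 2.3.** *Let $x_0$ lie in an interior ball. Suppose that $\|W(x_0)f\|_H\ge c\|f\|_{H^{-k}(I)}$ for some $c>0$, some integer $k\ge0$, and all $f\in L^2(I)$. Then the set of $f$ for which $f\delta_{x_0}$ is recoverable by $R_W$ is meager in $L^2(I)$.*

*Proof.* Write $W_0=W(x_0)$ and let $f\neq0$ belong to this set. By Lemma 2.2, the function $g\mapsto\|W_0g\|-(g,p(x_0))$ is minimal at $f$. Differentiation gives

$$W_0^*W_0f=\|W_0f\|\,p(x_0)\in C^\infty(\bar I).$$

The set is therefore covered by the closed, convex, symmetric sets $\{f:\|W_0^*W_0f\|_{H^{2k+1}(I)}\le j\}$, $j\in\mathbb N$. If it is not meager, one of these has an interior point, so $W_0^*W_0\colon L^2(I)\to H^{2k+1}(I)$ is bounded.

Fix $0\ne\theta\in C_c^\infty(I)$ and put $g_l=\theta\sin(lt)$. For large $l$, integration by parts gives

$$c\,l^{-2k}\le\|W_0g_l\|^2=(g_l,W_0^*W_0g_l)\le C\,l^{-2k-1},$$

which is impossible. ∎

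The case $k=0$ covers all continuous positive scalar weights. A successful weight must be smoothing of infinite order in time.

### 2.4. The Carleman weighted cost

Fix $\sigma_0<\sigma<\kappa<3/2$ and put

$$\gamma=\tfrac32-\kappa\in(0,\tfrac12),\qquad \tau_n=1+(n+1)^{1-\kappa/\sigma}.$$

For $n\ge0$, let $G_n$ be the Hilbert space of all $g\in C^\infty(\mathbb R)$ supported in $\bar I$ with

$$\|g\|_n^2=\sum_{k=0}^\infty\frac{\tau_n^{2k}}{(k!)^{2\sigma}}\|g^{(k)}\|^2_{L^2(I)}<\infty .$$

These spaces increase with $n$, and $\|g^{(k)}\|_{L^2(I)}\le(k!)^\sigma\|g\|_n$. The space $G_0$ contains all functions of Gevrey order less than $\sigma$ with compact support in $I$. Since $\sigma>1$, it is dense in $L^2(I)$.

**Lemma 2.4.** *We have $\|g'\|_{n+1}\le C(n+1)^\kappa\|g\|_n$. For each $\beta$, multiplication by $\partial_x^\beta b(\cdot,x)$ is bounded on $G_n$, uniformly in $n$ and $x$.*

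*Proof.* Since $1<\tau_n\le2$, the norm of $\partial_t\colon G_n\to G_{n+1}$ is at most

$$\sup_k k^\sigma(\tau_{n+1}/\tau_n)^k\le C(\tau_n-\tau_{n+1})^{-\sigma}\le C(n+1)^\kappa .$$

Next, $\binom kj(k!)^{-\sigma}\le(j!\,(k-j)!)^{-\sigma}$. By the Leibniz rule and Young's convolution inequality, multiplication by a function $m(t)$ has norm at most $\sum_j2^j(j!)^{-\sigma}\|m^{(j)}\|_\infty$. This sum is finite for $m=\partial_x^\beta b$ by (2.1). ∎

Choose concentric open balls $\omega_0\Subset\omega$ with $\bar\omega\subset\Omega_o\setminus\Omega_c$. By [11, Lemma 1.1] there is $\eta\in C^\infty(\bar\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\partial\Omega$, and $\nabla\eta\ne0$ on $\bar\Omega\setminus\omega_0$. Put

$$\varphi=e^{\mu\eta}-e^{\mu\max\eta}-1\le-1 .$$

We use the global elliptic Carleman estimate in the following form. It is unaffected by the additive constant in $\varphi$.

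**Theorem 2.5** (see [15, Chapter 3]). *For each sufficiently large $\mu$ there are $C$ and $\lambda_*$ such that, for $\lambda\ge\lambda_*$ and $v\in H^2\cap H_0^1(\Omega)$,*

$$\lambda^3\|e^{\lambda\varphi}v\|^2_{L^2(\Omega)}\le C\big(\|e^{\lambda\varphi}Av\|^2_{L^2(\Omega)}+\lambda^3\|e^{\lambda\varphi}v\|^2_{L^2(\omega)}\big).$$

We fix $\mu$ so large that this theorem and Lemma 3.3 below apply. From now on $c$ and $C$ depend only on the data of section 2.1 and on these choices. They never depend on $s$ or on the sources.

Let $\mathcal H=\bigoplus_{n\ge0}G_n$ be the Hilbert sum. For $s\ge3$ put $\lambda_n=s+n$ and $\Lambda=\operatorname{diag}(\lambda_n)$. For $f\in L^2(I)$, define $J_nf\in G_n$ by $(J_nf,g)_n=(f,g)_{L^2(I)}$ for all $g\in G_n$, and set $\|f\|_{n,*}=\|J_nf\|_n\le\|f\|_{L^2(I)}$. Our weight and its adjoint are

$$W_s(x)f=\big(e^{\lambda_n\varphi(x)}J_nf\big)_{n\ge0}\in\mathcal H,\qquad W_s(x)^*q=\sum_{n\ge0}e^{\lambda_n\varphi(x)}q_n .$$

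The cost (1.4) is $R_s=R_{W_s}$. It is the total variation of the $\mathcal H$-valued measure $W_su'\,\mathrm d|u|$, so

$$R_s(u)=\sup\{\langle u,W_s^*q\rangle: q\in C(\Omega_c,\mathcal H),\ \|q(x)\|\le1\}.$$

Since $W_s(x)$ is injective, $R_s$ is a weak-$*$ lower semicontinuous norm on $\mathcal M$.

## 3. Construction of adjoint states

### 3.1. The lifted adjoint equation

We distribute the adjoint state over the levels $G_n$ and let the time derivative raise the level. Define $(Dq)_n=\partial_tq_{n-1}$, with $q_{-1}=0$, and

$$\mathcal P=e^{-\Lambda\varphi}(A-b\cdot\nabla-D)e^{\Lambda\varphi}.$$

With $A_\lambda=e^{-\lambda\varphi}Ae^{\lambda\varphi}$, this reads

$$(\mathcal Pq)_n=A_{\lambda_n}q_n-(\mathcal Tq)_n,\qquad \mathcal Tq=b\cdot(\nabla+\Lambda\nabla\varphi)q+e^{-\varphi}Dq .$$

Fix a smooth open set $U$ with $\Omega_c\subset U\Subset\Omega\setminus\bar\omega$. A *field* is a function $q\in L^2(\Omega,\mathcal H)$ with $q_n\in(H^2\cap H_0^1)(\Omega,G_n)$ for all $n$ and $q\in C^2(\bar U,\mathcal H)$. It is an *adjoint field with source* $z\in L^2(\omega,\mathcal H)$ if $\mathcal Pq=\chi_\omega z$.

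**Lemma 3.1.** *For an adjoint field $q$ with source $z$, and all $(u,y_0)$,*

$$|\langle u,W_s^*q\rangle|\le\|z\|_{L^2(\omega,\mathcal H)}\,\|K(u,y_0)\| .$$

*Proof.* The function $p_n=e^{\lambda_n\varphi}q_n$ belongs to $X$, vanishes at $t=0$, and satisfies

$$L^*p_n=\partial_tp_{n-1}-\partial_tp_n+\chi_\omega e^{\lambda_n\varphi}z_n .$$

Insert $p_n$ in (2.2) and sum over $n$. The time derivatives telescope, and $\|\partial_tp_n\|_{L^2(I\times\Omega)}\le e^{-\lambda_n}\|q\|_{L^2(\Omega,\mathcal H)}\to0$. Hence

$$\langle u,W_s^*q\rangle=\Big(y,\ \chi_\omega\sum_ne^{\lambda_n\varphi}z_n\Big).$$

The claim follows from $\sum_ne^{-2\lambda_n}\le1$. ∎

**Lemma 3.2.** *For large $s$ there is a linear map $f\mapsto(r,z)$, defined whenever $\Lambda^8f\in H^2(\Omega,\mathcal H)$, such that $r$ is a field, $\mathcal Pr=f+\chi_\omega z$, and*

$$\|\Lambda^2r\|_{C^2(\bar U,\mathcal H)}+\|z\|_{L^2(\omega,\mathcal H)}\le C\|\Lambda^8f\|_{H^2(\Omega,\mathcal H)} .$$

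*Proof.* We begin with a scalar problem. For $\lambda\ge\lambda_*$, equip $H^2\cap H_0^1(\Omega)$ with the inner product

$$[v,w]=\lambda^{-3}(e^{\lambda\varphi}Av,e^{\lambda\varphi}Aw)+(e^{\lambda\varphi}v,e^{\lambda\varphi}w)_{L^2(\omega)} .$$

Given $g\in L^2(\Omega)$, let $v$ represent the functional $w\mapsto(g,e^{\lambda\varphi}w)$. Theorem 2.5 gives $[v,v]\le C\|g\|^2$. Put $T_\lambda g=\lambda^{-3}e^{\lambda\varphi}Av$ and $Z_\lambda g=-e^{\lambda\varphi}v|_\omega$. Since $A$ is self-adjoint on $H^2\cap H_0^1(\Omega)$, the function $T_\lambda g$ belongs to this space, and

$$A_\lambda T_\lambda g=g+\chi_\omega Z_\lambda g,\qquad \lambda^{3/2}\|T_\lambda g\|+\lambda^{1/2}\|\nabla T_\lambda g\|+\|Z_\lambda g\|\le C\|g\| .\tag{3.1}$$

Here the gradient bound follows by testing the equation with $T_\lambda g$, using

$$(A_\lambda w,w)=\int_\Omega\big(\nabla w\cdot a\nabla w-\lambda^2w^2\,\nabla\varphi\cdot a\nabla\varphi\big).$$

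By expansion in an orthonormal basis, (3.1) also holds for $G_n$-valued functions.

Let $\mathbf T=\operatorname{diag}(T_{\lambda_n})$ and $\mathbf Z=\operatorname{diag}(Z_{\lambda_n})$. By (3.1) and Lemma 2.4,

$$\|\Lambda^8\mathcal T\mathbf Tg\|_{L^2}\le C(s^{-1/2}+s^{\kappa-3/2})\|\Lambda^8g\|_{L^2}.$$

For large $s$ we solve $g-\mathcal T\mathbf Tg=f$ by a Neumann series. Then $r=\mathbf Tg$ and $z=\mathbf Zg$ satisfy the required equation, and $\|\Lambda^8r\|_{H^1}+\|z\|\le C\|\Lambda^8f\|_{L^2}$.

Outside $\bar\omega$, the function $Ar-f$ is a first order expression in $r$. Its coefficients and all their derivatives are bounded by $C\lambda_n^2$ at level $n$. Choose open sets $U\Subset U_4\Subset U_3\Subset U_2\Subset U_1=\Omega\setminus\bar\omega$. Interior elliptic regularity gives, for $j=1,2,3$,

$$\|\Lambda^{8-2j}r\|_{H^{j+1}(U_{j+1})}\le C\big(\|\Lambda^8f\|_{H^2}+\|\Lambda^{10-2j}r\|_{H^j(U_j)}\big).$$

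We conclude with the embedding $H^4\hookrightarrow C^2$ for $d\le3$. ∎

### 3.2. Localized solutions

Fix $x_0\in\Omega_c$ and take it as the origin. All bounds in this subsection are uniform in $x_0$. The dot product of complex vectors is bilinear.

**Lemma 3.3.** *If $\mu$ is large enough, there are $c_0,\rho_0>0$ with the following property. For each $x_0\in\Omega_c$ there is a complex quadratic polynomial $\Phi$, with $\Phi(0)=0$ and bounded coefficients, such that $\Psi=\Phi-\varphi+\varphi(0)$ satisfies*

$$\nabla\Phi\cdot a\nabla\Phi=\mathcal O(|x|^2),\qquad \nabla\Psi(0)\in i\mathbb R^d,\qquad\operatorname{Re}\Psi\le-c_0|x|^2\quad\text{for }|x|\le\rho_0 .$$

*The real and imaginary parts $w_1,w_2$ of $w=a(0)\nabla\Phi(0)$ are uniformly linearly independent.*

*Proof.* All coefficients are evaluated at the origin. Choose $\xi\in\mathbb R^d$ with $\xi\cdot a\nabla\varphi=0$ and $\xi\cdot a\xi=\nabla\varphi\cdot a\nabla\varphi$. Put $\zeta=\nabla\varphi+i\xi$ and $w=a\zeta$. Then $\zeta\cdot a\zeta=0$, and $w_1,w_2$ are orthogonal and of equal nonzero length in the metric $a^{-1}$. We seek

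$$\Phi=\zeta\cdot x+\tfrac12x\cdot(\nabla^2\varphi-\vartheta\,\mathrm{Id}+iS)x$$

with $\vartheta$ real and $S$ real and symmetric.

Let $e=\nabla^2\varphi\,w+\frac12(\zeta\cdot\partial_ka\,\zeta)_{k=1}^d$. The gradient of $\nabla\Phi\cdot a\nabla\Phi$ vanishes at the origin exactly when $Sw=i(e-\vartheta w)$. A real symmetric solution of $Sw=v_1+iv_2$ exists if $w_1\cdot v_2=w_2\cdot v_1$. In our case this condition holds for

$$\vartheta=\operatorname{Re}(\bar w\cdot e)/|w|^2 .$$

It remains to show that $\vartheta$ is bounded below by a positive constant. Put $m=\mu e^{\mu\eta}$. On $\Omega_c$ we have $|w|\le Cm$ and $\nabla\eta\cdot w_1\ge cm$, with constants independent of $\mu$. Since $\nabla^2\varphi=m(\nabla^2\eta+\mu\nabla\eta\otimes\nabla\eta)$,

$$\operatorname{Re}(\bar w\cdot e)\ge(c\mu-C)m^3 .$$

This is positive for large $\mu$. Taylor's formula gives the bound for $\operatorname{Re}\Psi$. ∎

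We now work in the complexification of $\mathcal H$. A *band operator of order $k$* is a matrix of operators $M_{mn}\colon G_n\to G_m$ which vanish when $|m-n|$ exceeds a fixed number and satisfy $\|M_{mn}\|\le C\lambda_n^k$. The bandwidth and the constant are independent of $s$ and $x_0$.

Within a band, $\lambda_m$ and $\lambda_n$ are comparable. Hence orders add under products and are preserved by adjoints, and

$$|(Mv,v)|\le C\sum_n\lambda_n^k\|v_n\|_n^2 .\tag{3.2}$$

The operators $\Lambda$, $D$, and $\partial_x^\beta b(\cdot,x)$ have orders $1$, $\kappa$, and $0$, respectively.

**Lemma 3.4.** *For large $s$ there are smooth functions $Q^0,\dots,Q^d$ on $\{|x|\le\rho_0\}$, with values in band operators, that have the following properties.*

(i) *For all $\beta$ and $\iota$,*
$$\|\partial^\beta Q^\iota_{mn}\|\le C_\beta\lambda_n^{|\beta|}e^{-c_0\lambda_n|x|^2/2},\qquad\|\partial^\beta(\mathcal PQ^\iota)_{mn}\|\le C_\beta\lambda_n^{|\beta|-11}.$$

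(ii) *$Q^0(0)=\mathrm{Id}$ and $Q^\iota(0)=0$ for $\iota\ge1$. There are real band operators $M^{k\iota}$ of order $-\gamma$ such that, for real $g$ with $\Lambda g\in\mathcal H$,*
$$\operatorname{Re}\big(\partial_kQ^\iota(0)g\big)=\Lambda^{1/2}(\delta_{k\iota}+M^{k\iota})g\qquad(1\le k\le d,\ 0\le\iota\le d).$$

(iii) *$\|Q^0(x)g\|\le e^{-c_0s|x|^2/2}\|g\|$ for all $g\in\mathcal H$.*

*Proof. Step 1: Amplitudes.* Let $\mathcal S^k$ be the class of sums of a fixed finite number of terms $x^\beta M(x)$, where $M$ is smooth and all its derivatives are band operators of order $|\beta|/2-k$. These classes decrease with $k$ and obey the following rules.

- Differentiation lowers the index by $\frac12$, and a factor $x_j$ raises it by $\frac12$.
- A smooth factor of order $l$ lowers the index by $l$.
- By Taylor's formula, an element of $\mathcal S^k$ is a polynomial in $\mathcal S^k$ plus an element of $\mathcal S^{k+1/2}$.

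For $F\in\mathcal S^k$, Lemma 3.3 gives

$$\|\partial^\beta(Fe^{\Lambda\Psi})_{mn}\|\le C_\beta\lambda_n^{|\beta|-k}e^{-c_0\lambda_n|x|^2/2}.\tag{3.3}$$

Put $\psi=\varphi-\varphi(0)$ and $\widehat F=e^{-\Lambda\psi}Fe^{\Lambda\psi}$. Since $\widehat F_{mn}=e^{(n-m)\psi}F_{mn}$, this conjugation preserves each class. A direct computation shows

$$\mathcal P(\widehat Fe^{\Lambda\Psi})=-\widehat{\mathcal LF}\,\Lambda e^{\Lambda\Psi},\tag{3.4}$$

where

$$\mathcal LF=2a\nabla\Phi\cdot\nabla F+(b\cdot\nabla\Phi-A\Phi)F+(\nabla\Phi\cdot a\nabla\Phi)F\Lambda-(AF-b\cdot\nabla F-e^{-\varphi(0)}DF)\Lambda^{-1}.$$

Write $\mathcal L=2w\cdot\nabla+E$. We have $a\nabla\Phi-w=\mathcal O(|x|)$ and $\nabla\Phi\cdot a\nabla\Phi=\mathcal O(|x|^2)$. So every term of $E$ preserves $\mathcal S^k$, except the one containing $D$, which lowers the index by $\kappa-1=\frac12-\gamma$. Thus

$$E\colon\mathcal S^k\to\mathcal S^{k+\gamma-1/2}.\tag{3.5}$$

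*Step 2: The transport equation.* For a polynomial $\Pi\in\mathcal S^{k-1/2}$, we claim that $2w\cdot\nabla F=\Pi$ has a polynomial solution $F\in\mathcal S^k$ with $F(0)=0$ and all $\partial_jF(0)$ *skew-adjoint*.

For a term $x^\beta M$ with $|\beta|\ge1$, take $\pi(x)M$, where $\pi$ is a homogeneous scalar polynomial with $2w\cdot\nabla\pi=x^\beta$. For the constant term, write $M=M_1+iM_2$ with the skew-adjoint operators

$$M_1=\frac{M-M^*}2,\qquad M_2=\frac{M+M^*}{2i}.$$

Choose real vectors $v_1,v_2$ with $2v_j\cdot w_l=\delta_{jl}$, and take $(v_1\cdot x)M_1+(v_2\cdot x)M_2$. This proves the claim.

*Step 3: Iteration.* For $\iota=0$ let $F_0=\mathrm{Id}$. For $\iota\ge1$ let $F_0=(\nu_\iota\cdot x)\Lambda^{1/2}$, where $w\cdot\nu_\iota=0$ and $\operatorname{Re}\nu_\iota$ is the $\iota$th unit vector. Such a $\nu_\iota\in\mathbb C^d$ exists because $w_1,w_2$ are independent. In both cases $F_0\in\mathcal S^0$ and $\mathcal LF_0=EF_0\in\mathcal S^{\gamma-1/2}$.

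Suppose that $\mathcal L(F_0+\dots+F_{j-1})\in\mathcal S^{j\gamma-1/2}$. Split it into a polynomial $\Pi$ of this class and a remainder in $\mathcal S^{j\gamma}$. By Step 2, solve $2w\cdot\nabla F_j=-\Pi$ with $F_j\in\mathcal S^{j\gamma}$. By (3.5) and $\gamma<\frac12$,

$$\mathcal L(F_0+\dots+F_j)\in\mathcal S^{(j+1)\gamma-1/2}.$$

After a fixed number of steps, $F=\sum_jF_j$ satisfies $\mathcal LF\in\mathcal S^{12}$. Set $Q^\iota=\widehat Fe^{\Lambda\Psi}$. Then (i) follows from (3.3) and (3.4).

We have $\widehat F_0=F_0$. Since $F-F_0$ and $\psi$ vanish at the origin, $\widehat F$ and $F$ have the same value and gradient there. The gradient of $F-F_0$ at the origin has order $\frac12-\gamma$. For $\iota=0$ the additional term $\partial_k\Psi(0)\Lambda g$ is purely imaginary. This proves (ii).

*Step 4: The maximum.* For $\iota=0$ we have $\widehat F=\mathrm{Id}+F^{(1)}+F^{(2)}$. Here $F^{(1)}\in\mathcal S^\gamma$ is linear in $x$ and skew-adjoint, and $F^{(2)}\in\mathcal S^\gamma$ contains only terms with $|\beta|\ge2$. The linear terms cancel in $\widehat F^*\widehat F-\mathrm{Id}$. This operator is therefore a sum of terms $x^\beta M(x)$ with $|\beta|\ge2$ and $M$ of order $|\beta|/2-\gamma$.

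Put $\ell_n=\lambda_n|x|^2$ and apply (3.2) to $v=e^{\Lambda\Psi}g$. For a fixed integer $l$,

$$\|Q^0(x)g\|^2\le\sum_n\big(1+Cs^{-\gamma}\ell_n(1+\ell_n)^l\big)e^{-2c_0\ell_n}\|g_n\|_n^2 .$$

Since $\ell(1+\ell)^l\le C(e^{c_0\ell}-1)$ for $\ell\ge0$, the bracket is at most $e^{c_0\ell_n}$ for large $s$. Now (iii) follows from $\ell_n\ge s|x|^2$. ∎

### 3.3. Interpolation and the certificate

Set

$$C_0=416/c_0,\qquad\rho_s=(C_0\ln s/s)^{1/2}.$$

Let $\Xi=\{x_1,\dots,x_N\}\subset\Omega_c$ be $\rho_s$-*separated*, that is, $|x_i-x_j|\ge\rho_s$ for $i\ne j$. Define

$$d_s(x)=\min\{1,\ s\operatorname{dist}(x,\Xi)^2\}.$$

We take $s$ so large that $2s^{-1/2}\le\rho_s\le\min\{1,\rho_0\}$ and all balls $B(x_i,\rho_s)$ lie in $U$. If $r\in C^2(\bar U,\mathcal H)$ and $\nabla r$ vanish on $\Xi$, Taylor's formula gives

$$\|r(x)\|\le C\|r\|_{C^2(\bar U,\mathcal H)}\,d_s(x)\qquad\text{for }x\in\Omega_c.\tag{3.6}$$

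Let $\mathcal G$ be the space of real tuples $\mathbf g=(g_i^\iota)_{1\le i\le N,\,0\le\iota\le d}$ with $\Lambda^2g_i^\iota\in\mathcal H$, and put $|\mathbf g|_k=\max_{i,\iota}\|\Lambda^kg_i^\iota\|$. We record values and gradients on $\Xi$ by

$$(\Gamma q)_i^0=q(x_i),\qquad(\Gamma q)_i^k=\Lambda^{-1/2}\partial_kq(x_i)\quad(1\le k\le d).$$

**Proposition 3.5.** *There is $s_0$ such that the following holds for all $s\ge s_0$ and all $\rho_s$-separated sets $\Xi$.*

(a) *For each $\mathbf h\in\mathcal G$ there is an adjoint field $q$ with source $z$ such that $\Gamma q=\mathbf h$ and $\|q\|_{C^2(\bar U,\mathcal H)}+\|z\|\le C|\mathbf h|_2$.*

(b) *For real unit vectors $g_i\in\mathcal H$ with $\Lambda^2g_i\in\mathcal H$, there is an adjoint field $q$ with source $z$ such that*

$$q(x_i)=g_i,\qquad\|q(x)\|\le1-c\,d_s(x)\ \text{ on }\Omega_c,\qquad\|z\|\le1 .$$

*Proof.* Fix $\chi\in C_c^\infty(B(0,\frac12))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,\frac14)$. The functions $\chi_i=\chi((\cdot-x_i)/\rho_s)$ have disjoint supports. With $Q_i^\iota$ from Lemma 3.4 at the point $x_i$, define the field

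$$\mathcal Q\mathbf g=\sum_{i=1}^N\chi_i\sum_{\iota=0}^d\operatorname{Re}(Q_i^\iota g_i^\iota).$$

By Lemma 3.4(i) and (ii), and since $\rho_s^{-1}\le\lambda_n$,

$$\|\mathcal Q\mathbf g\|_{C^2(\bar U,\mathcal H)}\le C|\mathbf g|_2,\qquad|\Gamma\mathcal Q\mathbf g-\mathbf g|_2\le Cs^{-\gamma}|\mathbf g|_2 .\tag{3.7}$$

The commutator $[\mathcal P,\chi_i]Q_i^\iota$ is supported in $|x-x_i|\ge\rho_s/4$. Its entries, with up to two derivatives, are bounded by $C\lambda_n^4e^{-c_0\lambda_n\rho_s^2/32}$. Since $\lambda/\ln\lambda$ increases for $\lambda\ge3$, we have $\lambda_n\rho_s^2\ge C_0\ln\lambda_n$. The bound is thus at most $C\lambda_n^{-9}$.

The same bound holds for $\chi_i\mathcal PQ_i^\iota$ by Lemma 3.4(i). At each point at most one index $i$ contributes, so

$$\|\Lambda^8\mathcal P\mathcal Q\mathbf g\|_{H^2(\Omega,\mathcal H)}\le Cs^{-1}|\mathbf g|_0,$$

with $C$ independent of $N$. Let $(\mathcal R\mathbf g,z)$ be given by Lemma 3.2 for $f=-\mathcal P\mathcal Q\mathbf g$. Then $(\mathcal Q+\mathcal R)\mathbf g$ is an adjoint field with source $z$, and

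$$\|\Lambda^2\mathcal R\mathbf g\|_{C^2(\bar U,\mathcal H)}+\|z\|\le Cs^{-1}|\mathbf g|_0 .\tag{3.8}$$

By (3.7) and (3.8), the operator $\Gamma(\mathcal Q+\mathcal R)$ differs from the identity of $(\mathcal G,|\cdot|_2)$ by at most $Cs^{-\gamma}$ in norm. For large $s$ it has a uniformly bounded inverse, which proves (a).

For (b), let $\mathbf g$ have entries $g_i^0=g_i$ and $g_i^\iota=0$ for $\iota\ge1$. Then $|\mathbf g|_0=1$, and (3.8) gives $|\Gamma\mathcal R\mathbf g|_2\le C/s$. By (a) there is an adjoint field $\tilde q$ with $\Gamma\tilde q=-\Gamma\mathcal R\mathbf g$ whose $C^2$ norm and source are of size at most $C/s$. Put

$$q=\mathcal Q\mathbf g+r,\qquad r=\mathcal R\mathbf g+\tilde q .$$

This is an adjoint field, and its source has norm at most $C/s$. Both $r$ and $\nabla r$ vanish on $\Xi$. Hence $q(x_i)=g_i$, and $\|r(x)\|\le Cs^{-1}d_s(x)$ by (3.6). Finally, Lemma 3.4(iii) gives

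$$\|\mathcal Q\mathbf g(x)\|\le e^{-c_0s\operatorname{dist}(x,\Xi)^2/2}\le1-c\,d_s(x).$$

The assertion follows for large $s$, with a smaller $c$. ∎

## 4. Error analysis

We measure errors in the weak norm

$$\|u\|_*=\sup\{\langle u,\theta\rangle:\|\theta\|_{C^2(\bar\Omega,G_0)}\le1\}.$$

The restrictions of functions in $C^2(\bar\Omega,G_0)$ are dense in $C(\Omega_c,L^2(I))$. Thus $\|\cdot\|_*$ is a norm on $\mathcal M$, and on bounded sets convergence in it implies weak-$*$ convergence.

Throughout this section, $s\ge s_0$ and $y_0^\dagger\in L^2(\Omega)$. The source $u^\dagger$ has the form (1.1), with $\rho_s$-separated positions and nonzero intensities.

### 4.1. Exact data

**Theorem 4.1.** *For $(u,y_0)\in\mathcal M\times L^2(\Omega)$, put*

$$\mathcal E=R_s(u)-R_s(u^\dagger)+2\|K(u,y_0)-K(u^\dagger,y_0^\dagger)\| .$$

*Then*

$$c\int_{\Omega_c}d_s\,\|W_su'\|\,\mathrm d|u|+\|K(u,y_0)-K(u^\dagger,y_0^\dagger)\|\le\mathcal E\tag{4.1}$$

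*and*

$$\|u-u^\dagger\|_*\le e^{Cs}\,\mathcal E .\tag{4.2}$$

*The constants do not depend on $s$, $N$, the positions, the intensities, or the initial states.*

*Proof.* Write $k=\|K(u-u^\dagger,y_0-y_0^\dagger)\|$. The unit vectors $g_i=W_s(x_i)f_i/\|W_s(x_i)f_i\|$ have exponentially decaying components, so $\Lambda^2g_i\in\mathcal H$. Let $q$ be given by Proposition 3.5(b). Then

$$\langle u^\dagger,W_s^*q\rangle=R_s(u^\dagger),\qquad\langle u,W_s^*q\rangle\le R_s(u)-c\int d_s\|W_su'\|\,\mathrm d|u| .$$

By Lemma 3.1 the two pairings differ by at most $k$. This proves (4.1).

Next let $\|\theta\|_{C^2(\bar\Omega,G_0)}\le1$ and put $q^\theta=(e^{-s\varphi}\theta,0,0,\dots)$. Then $W_s^*q^\theta=\theta$ and $\|\Lambda^2q^\theta\|_{C^2}\le e^{Cs}$. Proposition 3.5(a) provides an adjoint field $\tilde q$ with $\Gamma\tilde q=\Gamma q^\theta$ whose $C^2$ norm and source are bounded by $e^{Cs}$. By (3.6), $\|q^\theta-\tilde q\|\le e^{Cs}d_s$ on $\Omega_c$. In particular, this difference vanishes on $\Xi$, and so

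$$\langle u-u^\dagger,\theta\rangle=\langle u-u^\dagger,W_s^*\tilde q\rangle+\langle u,W_s^*(q^\theta-\tilde q)\rangle\le e^{Cs}\Big(k+\int d_s\|W_su'\|\,\mathrm d|u|\Big).$$

Together with (4.1), this gives (4.2). ∎

**Corollary 4.2** (exact recovery). *The pair $(u^\dagger,y_0^\dagger)$ solves the convex problem*

$$\min_{(u,y_0)\in\mathcal M\times L^2(\Omega)}R_s(u)\quad\text{subject to}\quad K(u,y_0)=K(u^\dagger,y_0^\dagger),$$

*and every solution has $u=u^\dagger$.*

*Proof.* For a feasible pair, $\mathcal E=R_s(u)-R_s(u^\dagger)$. Apply (4.2). ∎

Since $\rho_s\to0$, every finite sum of point sources in $\Omega_c$ is recovered for all sufficiently large $s$. For a small separation $\rho$ it suffices to take $s\ge C\rho^{-2}|\ln\rho|$.

### 4.2. Noisy data

Suppose that $\|y_d-K(u^\dagger,y_0^\dagger)\|\le\delta$ with $\delta>0$. By Theorem 2.3 we cannot expect a successful cost to be coercive on $\mathcal M$. We therefore retain the cost of (1.3) with a small coefficient and consider

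$$\min_{(u,y_0)}\ \tfrac12\|K(u,y_0)-y_d\|^2+\delta R_s(u)+\delta^2\big(\|u\|_{\mathcal M}+\|y_0\|_{L^2(\Omega)}\big).\tag{4.3}$$

This functional is convex, coercive, and weak-$*$ lower semicontinuous, so it has a minimizer.

**Theorem 4.3.** *Put $M=5+\|u^\dagger\|_{\mathcal M}+\|y_0^\dagger\|_{L^2(\Omega)}$. Every solution $(\bar u,\bar y_0)$ of (4.3) satisfies*

$$\|\bar u\|_{\mathcal M}\le M,\qquad\|\bar u-u^\dagger\|_*\le e^{Cs}M\delta,\qquad\int_{\Omega_c}d_s\|W_s\bar u'\|\,\mathrm d|\bar u|\le CM\delta .$$

*In particular, $\bar u\rightharpoonup^*u^\dagger$ as $\delta\to0$ for fixed $s$. Moreover,*

$$\operatorname{dist}(x_i,\operatorname{supp}\bar u)\le e^{Cs}\big(M\delta/\|f_i\|_{0,*}\big)^{1/2}$$

*whenever the right-hand side is at most $\rho_s$.*

*Proof.* Put $\varepsilon=\|K(\bar u,\bar y_0)-y_d\|$ and $m=\|\bar u\|_{\mathcal M}+\|\bar y_0\|$. Comparison with $(u^\dagger,y_0^\dagger)$ gives

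$$\tfrac12\varepsilon^2+\delta\big(R_s(\bar u)-R_s(u^\dagger)\big)+\delta^2m\le\delta^2(M-\tfrac92).$$

The two observations differ by at most $\varepsilon+\delta$. Hence the quantity $\mathcal E$ of Theorem 4.1 satisfies

$$\delta\mathcal E+\delta^2m\le\delta^2(M-\tfrac52)+2\delta\varepsilon-\tfrac12\varepsilon^2\le M\delta^2 .$$

Since $\mathcal E\ge0$, we obtain $m\le M$ and $\mathcal E\le M\delta$. The first three estimates follow from this and Theorem 4.1.

Suppose that $B(x_i,r)$ does not meet $\operatorname{supp}\bar u$, where $r\le\rho_s$. Test $u^\dagger-\bar u$ with $\chi((x-x_i)/r)\,J_0f_i/\|f_i\|_{0,*}$, where $\chi$ is the cutoff from section 3.3. This gives $\|f_i\|_{0,*}\le Cr^{-2}\|\bar u-u^\dagger\|_*$. The last estimate follows after enlarging $C$. ∎

## 5. Limits of the resolution

### 5.1. The separation

**Theorem 5.1.** *Suppose that an interior ball $V$ exists, and let $\varepsilon>0$. There is an integer $m$ such that, for all large $s$, some sum of $m+1$ point sources with intensities $\pm1$ and separation at least $s^{-1/2-\varepsilon}$ is not recoverable by $R_s$.*

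*Proof.* Fix $m>2/\varepsilon$. The vector field $Y=a\nabla\varphi\cdot\nabla$ does not vanish on $\bar V$. Let $x(\cdot)$ be its integral curve through the center of $V$. Put $x_j=x(j\ell)$ and $f_j=(-1)^j$ for $0\le j\le m$, where $\ell=C_1s^{-1/2-\varepsilon}$. For suitable $C_1$ and large $s$, these points have the required separation.

Suppose that this source is recoverable for arbitrarily large $s$. Take $p=W_s^*q$ from Lemma 2.2 and put $v=e^{-s\varphi}p=\sum_ne^{n\varphi}q_n$. Then $\|\partial_t^lv\|_{L^2(I\times V)}\le C_l$, uniformly in $s$. By the equality in (2.4), the function $\bar v=\int_Iv\,\mathrm dt$ satisfies

$$(-1)^j\bar v(x_j)=e^{-s\varphi(x_j)}\|W_s(x_j)1\|\ge\|1\|_{0,*}>0 .\tag{5.1}$$

We show that $\bar v$ cannot oscillate this fast along $Y$.

Put $h=1/s$ and $P=h^2A_s=P_1+P_2$, where

$$P_1=h^2A-\nabla\varphi\cdot a\nabla\varphi,\qquad P_2=-2hY+hA\varphi .$$

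The equation $L^*p=0$ becomes

$$Pv=h^2\partial_tv+h\,b\cdot(h\nabla+\nabla\varphi)v .\tag{5.2}$$

Call a family of functions *tame* if all its derivatives $\partial_t^l(h\partial_x)^\beta$ are bounded in $L^2(I\times V')$ as $h\to0$, for each $V'\Subset V$. Interior elliptic estimates at scale $h$, applied to (5.2) and its time derivatives, gain one derivative $h\partial_x$ at a time. Hence $v$ is tame.

An *$h$-operator* is a polynomial in $h\partial_x$ whose coefficients are smooth, uniformly in $h$. Such operators preserve tameness. The commutator of two $h$-operators is $h$ times an $h$-operator, and the commutator of $Y$ with an $h$-operator is an $h$-operator.

The operator $P_1$ is symmetric and $P_2$ is antisymmetric. For $w\in C_c^\infty(V)$ we therefore have

$$\|Pw\|^2=\|P_1w\|^2+\|P_2w\|^2+([P_1,P_2]w,w),$$

which implies

$$\|h^{1/2}Yw\|\le C\Big(h^{-1/2}\|Pw\|+\sum_{|\beta|\le2}\|(h\partial_x)^\beta w\|\Big).\tag{5.3}$$

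Let $Y_h=h^{1/2}Y$. We claim that $Y_h^kv$ is tame for every $k$. Suppose that this holds up to order $k$. Apply $Y_h^k$ to (5.2) and commute it to the right. Each commutation produces a factor $h^{1/2}$ and lowers the power of $Y_h$. It follows that $h^{-1/2}PY_h^kv$ is tame.

Now apply (5.3) to $w=\tilde\chi\,\partial_t^l(h\partial_x)^\beta Y_h^kv$ with $\tilde\chi\in C_c^\infty(V)$, and take the $L^2$ norm in time. By the commutator rules the right-hand side is bounded. One more commutation shows that $Y_h^{k+1}v$ is tame, which proves the claim.

The embedding $H^2\hookrightarrow C^0$ now gives $|Y^m\bar v|\le Cs^{2+m/2}$ near the center of $V$. Taking the $m$th finite difference along the curve and using (5.1), we find

$$2^m\|1\|_{0,*}\le\sum_{j=0}^m(-1)^j\binom mj\bar v(x_j)\le C\ell^ms^{2+m/2}\le Cs^{2-\varepsilon m}.$$

This is false for large $s$. ∎

### 5.2. The error constant

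For separation $\rho$, Theorem 4.3 gives the error constant $\exp(C\rho^{-2}|\ln\rho|)$. A dimension count shows that in the plane at most the logarithm can be removed.

**Proposition 5.2.** *Let $d=2$, $A=-\Delta$, and $b=0$, and suppose that an interior ball exists. For every small $\rho$ there are a $\rho$-separated source $u^\dagger$ and an initial state $y_0^\dagger$ with*

$$\|u^\dagger\|_{\mathcal M}+\|y_0^\dagger\|\le C,\qquad\|u^\dagger\|_*\ge c\rho^4,\qquad\|K(u^\dagger,y_0^\dagger)\|\le Ce^{-c\rho^{-2}} .$$

*Proof.* Let $B(x_*,3r)$ be an interior ball. Let $x_1,\dots,x_N$ be the points of a square grid of width $\rho$ in $B(x_*,r)$, so that $N$ is comparable to $\rho^{-2}$. The harmonic polynomials of degree less than $l=\lfloor N/2\rfloor$ form a space of dimension less than $N$. Hence they are annihilated by some $u^\dagger=\sum_ic_i\delta_{x_i}$ with real constants satisfying $\sum_i|c_i|=1$.

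Let $\mathsf G$ be the Dirichlet Green function and put $y_0^\dagger=\sum_ic_i\mathsf G(\cdot,x_i)$. This function is bounded in $L^2(\Omega)$, and the corresponding state is constant in time. For $x\in\Omega_o$, the function $\mathsf G(x,\cdot)$ is harmonic and uniformly bounded on $B(x_*,2r)$. Its Taylor expansion gives $|y_0^\dagger(x)|\le C2^{-l}$.

Finally, $|c_i|\ge1/N$ for some $i$. Testing with a bump of radius $\rho/2$ at this point, multiplied by $J_01$, gives $\|u^\dagger\|_*\ge c\rho^2/N\ge c\rho^4$. ∎

At the noise level $\delta=Ce^{-c\rho^{-2}}$, the datum $y_d=0$ is compatible with both pairs $\pm(u^\dagger,y_0^\dagger)$. For one of them, any reconstruction method has an error of at least $e^{c'\rho^{-2}}\delta$ in the norm $\|\cdot\|_*$, with some $c'>0$.
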